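\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pers}{\mathrm{pers}}
\newcommand{\dW}{\overline{d_W}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Bottleneck Comparison up to Increasing Rescaling: Factor Two Is the Threshold for Subexponential Time under ETH}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Persistence diagrams of the same data under different metrics can differ by a change of scale. Cao, Vlontzos, Schmidtke, Kainz, and Monod remove linear changes by minimizing the bottleneck distance over dilations, with a grid search that reaches any prescribed accuracy. We study how far this extends to arbitrary increasing rescalings. For diagrams with at most $n$ points, approximating the resulting dissimilarity within any constant factor below two is NP-hard, and under the Exponential Time Hypothesis (ETH) it cannot be done in time $2^{o(n)}$. The constant in the latter statement is sharp: we achieve factor two on all finite diagrams in time $2^{O(\sqrt n\log^2 n)}$. We also achieve factor three in polynomial time. For piecewise linear rescalings with $k$ pieces, ETH excludes every factor below two in time $f(k)n^{o(k)}$. All of the lower bounds hold for degree-one Vietoris--Rips diagrams of finite metric spaces.

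\medskip
\noindent{\bf Keywords:} Bottleneck distance; Dilation invariance; Hardness of approximation; Persistent homology; Weak isometry.

\section{Introduction}
\label{sec:intro}

Retrieving data by its topology requires a comparison of persistence diagrams that does not depend on the scale of an embedding. For this purpose, \citet{cao} minimize the bottleneck distance over all dilations of the query diagram. Their grid search evaluates $O(N)$ bottleneck distances and has error $O(1/N)$, with a constant depending on the diagrams. They place dilations within the larger family of increasing rescalings that defines weak isometry \citep{degregorio}.

The metrics in their experiments show why the larger family matters. For points of a common Euclidean norm $\varrho<1$ at Euclidean distance $t$, the cosine dissimilarity is $t^2/(2\varrho^2)$ and the Poincar\'e distance is $2\sinh^{-1}(t/(1-\varrho^2))$. The three Vietoris--Rips (VR) diagrams of such a point cloud are increasing rescalings of one another, but in general they are not dilations of one another. It is therefore natural to ask whether an accurate and efficient search remains possible when the rescaling may bend.

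In this paper, we show that it does not, and we identify the accuracy at which the obstruction begins. Let $\dW$ denote the bottleneck distance minimized over all increasing rescalings of the first diagram. Every approximation factor below two is NP-hard for $\dW$, and needs exponential time under the Exponential Time Hypothesis (ETH). Factor two itself is attainable in time $2^{O(\sqrt n\log^2n)}$. Under ETH, rescalings with $k$ linear pieces already force the exponent of the running time to grow linearly in $k$ for factors below two. We complement these bounds with a polynomial-time algorithm of factor three, which in particular decides whether $\dW=0$. Whether a factor in $[2,3)$ is attainable in polynomial time on all diagrams is left open.

We end this section with related work. Section~\ref{sec:tda} defines the comparison measures and records their basic properties. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:methods} gives the algorithms together with their correctness and complexity, and Section~\ref{sec:discussion} discusses what remains.

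\paragraph{Related Work.}
\citet{cavanna} minimize the bottleneck distance over diagonal shifts exactly in time $O(n^{3.5})$. \citet{may} avoid the search over dilations by normalizing diameters. \citet{degregorio} minimize the Gromov--Hausdorff distance over increasing rescalings and relate weak isometry to persistent homology. The quantity $\dW$ is a one-sided transcription of their dissimilarity to diagrams, and we claim no novelty for the definition. We know of no earlier hardness result or constant-factor algorithm for it.

\medskip
\noindent{\em Complexity of geometric comparison.}
The ordinary bottleneck distance is computable in time $O(n^{1+\varepsilon})$ \citep{cabello}. The NP-hardness of the interleaving distance \citep{bbk} concerns modules with two parameters, whereas our instances have one. Under translations, conditional lower bounds are known for the Hausdorff distance \citep{bn} and the Earth Mover's Distance \citep{bsww}. In the latter work, each coordinate of a high-dimensional translation selects one vertex of a clique. We use breakpoints of a rescaling in the same role, while the points stay in the plane. Our algorithms borrow the halving argument for cliques and independent sets from \citet{yannakakis}, and the propagation of max-closed constraints from \citet{jeavons}.

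\section{Comparing Persistence Diagrams}
\label{sec:tda}

\subsection{Rescaling-Invariant Bottleneck Comparison Measures}

A {\em persistence diagram} is a finite multiset of points $a=(a_x,a_y)$ with $0\le a_x<a_y<\infty$. Repeated points are treated as distinct, and $\pers(a):=(a_y-a_x)/2$. The cost of a partial matching between two diagrams is the largest of the numbers $\|a-b\|_\infty$ over matched pairs and $\pers(\cdot)$ over unmatched points. The {\em bottleneck distance} $d_\infty$ is the least cost of a partial matching.

\begin{definition}
A {\em rescaling} is a strictly increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. It acts on points by $\psi(a):=(\psi(a_x),\psi(a_y))$. The {\em rescaling-invariant bottleneck dissimilarity} is
$$
\dW(A,B):=\inf_\psi d_\infty(\psi(A),B).
$$
We write $\overline{d_k}(A,B)$ for the infimum over continuous piecewise linear rescalings with at most $k$ pieces.
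\end{definition}

Thus $\overline{d_1}$ is the dilation-invariant dissimilarity of \citet{cao}, and $\overline{d_1}\ge\overline{d_2}\ge\cdots\ge\dW$.

Throughout, $A$ and $B$ have at most $n\ge2$ points each, with rational coordinates. Running times omit a polynomial factor in the input length. A {\em factor-$\gamma$ approximation} of a number $d$ is a number in $[d,\gamma d]$.

\subsection{Discretization and Counting}

Let $T$ consist of $0$ and the coordinates of $A$, and let $Z$ consist of $0$ and the coordinates of $B$. A {\em monotone map} is a nondecreasing $\psi:T\to[0,\infty)$ with $\psi(0)=0$. It is an {\em $r$-solution} if some partial matching $M$ between $A$ and $B$ has cost at most $r$ when each $a\in A$ is replaced by $\psi(a)$. We then call $M$ a {\em witness}.

Every rescaling restricts to a monotone map. Conversely, interpolating a monotone map linearly, extending it as a constant, and adding $\varepsilon t$ gives a rescaling. Hence $\dW(A,B)$ is the infimum of those $r$ that admit an $r$-solution.

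\begin{proposition}
\label{prop:grid}
This infimum is attained and belongs to
$$
\mathcal R:=\{|z-z'|/j : z,z'\in Z,\ 1\le j\le 2|T|\}.
$$
For every $r\ge\dW(A,B)$, there is an $r$-solution with values in
$$
G:=\{z-jr: z\in Z,\ 0\le j\le 2|T|\}\cap[0,\infty).
$$
\end{proposition}

\begin{proof}
Fix $M$. It witnesses an $r$-solution $\psi$ exactly when the unmatched points of $B$ have persistence at most $r$ and the following difference constraints hold, with $\psi(0)=0$:
\begin{align*}
\psi(t)-\psi(s)&\ge0 &&\text{for } s<t,\\
\psi(a_x)-\psi(a_y)&\ge-2r &&\text{for unmatched } a,\\
\psi(t)-\psi(0)\ge z-r,\qquad \psi(0)-\psi(t)&\ge -z-r &&\text{when $M$ pairs the coordinate $t$ with $z$.}
\end{align*}
Represent $\psi(t)-\psi(s)\ge w$ by an arc of weight $w$ from $s$ to $t$. The system is solvable exactly when no simple cycle has positive weight. A simple cycle visits $0$ at most once, so its weight is $z-z'-jr$ with $z,z'\in Z$ and $0\le j\le2|T|$. The least feasible $r$ for $M$ therefore lies in $\mathcal R$, and there are finitely many $M$. When the system is solvable, the greatest weight of a simple path from $0$ to $t$ defines a solution, and this weight lies in $G$.
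\end{proof}

Since $|\mathcal R|=O(n^3)$, our algorithms try every $r\in\mathcal R$ and keep the best monotone map found. It suffices to analyze the run with $r=\dW(A,B)$.

For a diagram $D$, set
$$
D[x,y]:=\{a\in D: a_x\le x,\ a_y\ge y\}.
$$
A round bracket makes the corresponding inequality strict, which defines $D[x,y)$ and $D(x,y)$. The next lemma is a form of the quadrant lemma of \citet{ceh}.

\begin{lemma}
\label{lem:count}
Let $\psi$ be an $r$-solution with witness $M$, and let $s<t$ in $T$.
\begin{enumerate}[(i)]
\item If $\psi(t)-\psi(s)>2r$, then $M$ maps all of $A[s,t]$ into $B[\psi(s)+r,\psi(t)-r]$.
\item $M^{-1}$ maps all of $B(\psi(s)-r,\psi(t)+r)$ into $A(s,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), each $a\in A[s,t]$ has $\pers(\psi(a))>r$, so it has a partner within distance $r$ of $\psi(a)$. In (ii), each $b$ in the given set has $\pers(b)>r$, so it has a partner $a$. Then $\psi(a_x)\le b_x+r<\psi(s)$ and $\psi(a_y)\ge b_y-r>\psi(t)$, which give $a_x<s$ and $a_y>t$.
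\end{proof}

\section{Lower Bounds}
\label{sec:lower}

ETH asserts that, for some $\delta>0$, 3-SAT on $m$ variables has no $O(2^{\delta m})$ algorithm. It implies that 3-coloring a graph with $m$ vertices and edges in total has no $2^{o(m)}$ algorithm \citep{ipz}. It also implies that detecting a $\kappa$-clique in an $N$-vertex graph has no $f(\kappa)N^{o(\kappa)}$ algorithm for any computable $f$ \citep{chen}.

\begin{theorem}
\label{thm:lower}
Fix $1\le\gamma<2$. The following hold even when $A$ and $B$ are degree-one VR diagrams of metric spaces with at most $4n$ points.
\begin{enumerate}[(i)]
\item Factor-$\gamma$ approximation of $\dW$ is NP-hard. Under ETH, it is impossible in time $2^{o(n)}$.
\item Under ETH, factor-$\gamma$ approximation of $\overline{d_k}$, with $k$ part of the input, is impossible in time $f(k)n^{o(k)}$ for every computable $f$.
\end{enumerate}
\end{theorem}

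Both parts follow from one reduction. A {\em constraint system} has variables $U\sqcup V$ with values in $[N]:=\{1,\dots,N\}$, where $N\ge2$, and relations $C_{uv}\subseteq[N]^2$ for some pairs $(u,v)\in U\times V$. An assignment $\theta$ satisfies the system if $(\theta_u,\theta_v)\in C_{uv}$ for each relation.

\begin{proposition}
\label{prop:reduction}
From a constraint system with $q$ variables and $m$ relations, one can construct in polynomial time diagrams $A$ and $B$ with $|A|=|B|=O(qN+mN^2)$ such that $\overline{d_{12q}}(A,B)\le1$ if the system is satisfiable, and $\dW(A,B)\ge2$ otherwise.
\end{proposition}

\subsection{Constructing the Diagrams}

A {\em block} is an interval $[o-4,o+4]$. Each variable receives a main block and an auxiliary block. Arrange these $2q$ blocks inside $[L,2L]$, where $L:=40q$, with consecutive centers $20$ apart. The main blocks of $U$ and the auxiliary blocks of $V$ come first and will contain the births. The other blocks will contain the deaths. Inside a block we use local coordinates, measured from its center, for both the arguments and the values of $\psi$.

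For $\alpha\in[N]$, put $e_\alpha:=\alpha/(N+1)$ and $s_\alpha^\pm:=\pm2+e_\alpha$. We call the $2N$ numbers $s_\alpha^\pm$ in a main block its {\em slots}. Their order is
$$
-3<s_1^-<\dots<s_N^-<-1<1<s_1^+<\dots<s_N^+<3.
$$

\paragraph{Variables.}
The gadget of a variable in $U$ lies in the product of its main block and its auxiliary block. It consists of
\begin{align*}
A:&\quad (s_\alpha^-,1),\quad(-3,e_\alpha),\quad(s_\alpha^+,-1),\quad(3,e_\alpha)\qquad(\alpha\in[N]),\\
B:&\quad N\times(-4,2),\quad N\times(-2,0),\quad (N-1)\times(4,-2),\quad (N+1)\times(2,0),
\end{align*}
where $\times$ indicates multiplicity. For a variable in $V$, the two coordinates are exchanged, here and in the arguments below.

\paragraph{Relations.}
The gadget of $C=C_{uv}$ lies in the product of the main blocks of $u$ and $v$. For every $(\alpha,\beta)\in[N]^2$, put four {\em test points} into $A$:
$$
\begin{cases}
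(s_\alpha^-,s_\beta^-),\ (s_\alpha^-,s_\beta^+),\ (s_\alpha^+,s_\beta^-),\ (s_\alpha^+,s_\beta^+)&\text{if }(\alpha,\beta)\in C,\\
(s_\alpha^-,1),\ (s_\alpha^+,1),\ (1,s_\beta^-),\ (1,s_\beta^+)&\text{otherwise.}
\end{cases}
$$
For each test point $(x,y)$, put its {\em corner} $(2\operatorname{sgn}x,2\operatorname{sgn}y)$ into $B$. Next, set $K:=2N(N+1)-|C|+1$ and
\begin{align*}
(a^1,\dots,a^6)&:=\big((-3,-1),(-3,1),(-1,3),(1,3),(3,1),(3,-1)\big),\\
(b^0,\dots,b^6)&:=\big((-2,-2),(-2,0),(-2,2),(0,2),(2,2),(2,0),(2,-2)\big).
\end{align*}
Each $a^j$ is at distance $1$ from both $b^{j-1}$ and $b^j$. Put $K$ copies of each of $a^1,\dots,a^6$ into $A$, and $K$ copies of each of $b^1,\dots,b^5$ and $(0,0)$ into $B$.

Every gadget contributes equally many points to $A$ and $B$, and distinct gadgets occupy distinct products of blocks. The total size is $O(qN+mN^2)$.

The choice of $K$ comes from the following identity, in which square brackets denote indicators. If $c_\alpha=1+[\alpha=\theta_u]$ and $c'_\beta=1+[\beta=\theta_v]$, then
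\begin{equation}
\label{eq:count}
\sum_{(\alpha,\beta)\in C}c_\alpha c'_\beta+\sum_{(\alpha,\beta)\notin C}(c_\alpha+c'_\beta)=K-1+[(\theta_u,\theta_v)\in C].
\end{equation}
Indeed, $c_\alpha c'_\beta=(c_\alpha+c'_\beta)-1+(c_\alpha-1)(c'_\beta-1)$, and $c_\alpha+c'_\beta$ sums to $2N(N+1)$ over $[N]^2$.

\subsection{Correctness of the Reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
{\em From an assignment to a rescaling.}
Take a satisfying assignment. For a variable with value $\theta$, define $\psi$ on its main and auxiliary blocks, respectively, by
$$
\psi(t)=\begin{cases}
-3,&t<s^-_\theta,\\
-1,&s^-_\theta\le t<0,\\
1,&0<t\le s^+_\theta,\\
3,&t>s^+_\theta,
\end{cases}
\qquad\qquad
\psi(t)=\begin{cases}
-1,&t<e_\theta,\\
1,&t\ge e_\theta.
\end{cases}
$$
This gives a monotone map that fixes the local coordinates $\pm1$ and $\pm3$ wherever they occur in $A$.

In a variable gadget, the $2N$ points of the first two types land at distance $1$ from $(-2,0)$. Exactly $(\theta-1)+(N-\theta+1)=N$ of them land on $(-3,1)$. Match these to $(-4,2)$ and the rest to $(-2,0)$. The other $2N$ points land at distance $1$ from $(2,0)$. Exactly $(N-\theta)+(\theta-1)=N-1$ of them land on $(3,-1)$. Match these to $(4,-2)$ and the rest to $(2,0)$.

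In a relation gadget, each test point lands at distance $1$ from its corner. By \eqref{eq:count}, exactly $K$ test points land in $\{-1,1\}^2$. Match these to $(0,0)$ and the other test points to their corners. Let $h_j$ be the number of corners left free at $b^j$, so that $h_0+\dots+h_6=K$. Match $h_0+\dots+h_{j-1}$ copies of $a^j$ to $b^{j-1}$, and the remaining copies to $b^j$. Then $b^0$ receives $h_0$ points, $b^6$ receives $h_6$, and every other $b^j$ receives $K+h_j$. This completes a bijection of cost $1$.

The map $\psi$ takes $6q$ nonzero values. Its linear interpolation has at most $6q$ increasing and $6q$ constant pieces. Adding $\varepsilon t$ and letting $\varepsilon\to0$ gives $\overline{d_{12q}}(A,B)\le1$.

\smallskip
{\em From a rescaling to an assignment.}
Let $\psi$ be an $r$-solution with $r<2$ and witness $M$. Every point of $B$ has persistence at least $6$, and $|A|=|B|$, so $M$ is a bijection. Each block contains equally many coordinates of $A$ and $B$, counted with multiplicity. If $M$ sent a coordinate across a gap between consecutive blocks, it would therefore send another across the same gap in the opposite direction. The gap has length $12>2r$, so this would contradict monotonicity. Hence $M$ preserves every gadget.

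Consider a variable gadget. Since $(-4,2)$ and $(4,-2)$ have partners, on the main block we have
\begin{equation}
\label{eq:ends}
\psi(-3)<-2,\qquad\psi(3)>2.
\end{equation}
Call the $2N-1$ copies of $(-4,2)$ and $(4,-2)$ the outer points. By \eqref{eq:ends}, an outer partner of $(-3,e_\alpha)$ must be $(-4,2)$, which requires $\psi(e_\alpha)>0$. An outer partner of $(3,e_\alpha)$ must be $(4,-2)$, which requires $\psi(e_\alpha)<0$. These two types thus take at most $N$ outer points in total. At least $N-1$ outer points remain, and their partners occupy distinct slots $s$ with $|\psi(s)|>2$.

Call a slot $s$ {\em inner} if $|\psi(s)|<2$. There are at most $N+1$ inner slots, and by monotonicity they are consecutive. If $\alpha<\alpha'$, there are at least $N+2$ slots from $s_\alpha^-$ to $s_{\alpha'}^+$. So at most one index $\alpha$ has both of its slots inner. Assign this index to the variable, or assign $1$ if there is none. With $\theta$ the assigned value, each index $\alpha$ has at most $1+[\alpha=\theta]$ inner slots.

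In a relation gadget, \eqref{eq:ends} prevents every $a^j$ from being matched to $(0,0)$. The $K$ copies of $(0,0)$ are thus matched to test points all of whose slots are inner. The number of such test points is at most the left side of \eqref{eq:count}. This forces $(\theta_u,\theta_v)\in C_{uv}$, so the system is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\dW\le\overline{d_{12q}}$, a factor-$\gamma$ approximation of either quantity decides satisfiability.

For (i), let $U$ and $V$ be two copies of the vertex set of a graph, and let $N=3$. Impose equality between the two copies of each vertex. For each edge, impose inequality between the $U$-copy of one end and the $V$-copy of the other. This encodes 3-coloring, with $n$ linear in the number of vertices and edges.

For (ii), let $U$ and $V$ be two copies of $[\kappa]$, and let $[N]$ be the vertex set of a graph. Impose equality on the pairs $(i,i)$ and adjacency on the pairs $(i,j)$ with $i\ne j$. This encodes $\kappa$-clique, with $k=24\kappa$ and $n=O(\kappa^2N^2)$.

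It remains to realize the diagrams, whose coordinates lie in $[L,2L]$. For each point $(x,y)$, take four vertices in a cycle, with distance $x$ between neighbors and $y$ between opposite vertices. Set all other distances to $2L$. All nonzero distances lie in $[L,2L]$, so this is a metric. Below scale $2L$, the VR complex is the disjoint union of the complexes of the quadruples, and at scale $2L$ it is a simplex. Each quadruple contributes exactly the point $(x,y)$ in degree one.
\end{proof}

\begin{remark}
Part (i) also holds for the symmetrized dissimilarity $\dW(A,B)+\dW(B,A)$. Replacing $A$ by $\varepsilon A$ leaves the first term unchanged and makes the second at most $\varepsilon\max_{a\in A}\pers(a)$. The algorithms below apply to the two terms separately.
\end{remark}

\section{Computing the Rescaling-Invariant Bottleneck Dissimilarity}
\label{sec:methods}

We first show that the running times in Theorem~\ref{thm:lower} have the right order in the exponent. We then show that the factor two in its exponential lower bound cannot be raised, and finally give the polynomial-time algorithm. Throughout, $r$ is fixed and $G$ is the grid of Proposition~\ref{prop:grid}, so $|G|=O(n^2)$.

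\subsection{Exhaustive Search}

\begin{proposition}
The value $\dW(A,B)$ can be computed exactly in time $2^{O(n)}$. Whether $\overline{d_k}(A,B)<r$ can be decided in time $(kn)^{O(k)}$.
\end{proposition}

\begin{proof}
The numbers $z\pm r$ with $z\in Z$ divide the line into $O(n)$ points and open intervals. Enumerate the $2^{O(n)}$ nondecreasing assignments of $T$ to these cells, and the subsets of $A$ to be left unmatched. The assignment determines which pairs are within distance $r$. What remains is a bipartite matching problem and a separate linear feasibility problem for the values of $\psi$. Trying all $r\in\mathcal R$ gives the first claim.

A rescaling with $k$ pieces is given by $k$ slopes and $k-1$ breakpoints. Whether its cost is below $r$ depends only on the signs of $O(kn^2)$ polynomials of degree at most two in these parameters. The realizable sign patterns of $s$ such polynomials can be listed in time $s^{O(k)}$ \citep{bpr}, and each pattern is tested by bipartite matching.
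\end{proof}

\subsection{Factor Two in Subexponential Time}

\begin{theorem}
\label{thm:two}
For arbitrary diagrams $A$ and $B$, a monotone map of cost at most $2\,\dW(A,B)$ can be computed in time $2^{O(\sqrt n\log^2n)}$.
\end{theorem}

For the analysis, fix an $r$-solution $\psi$ with values in $G$, and a witness $M$. Call a function $c$ on a subset of $T$ {\em close} if $|c-\psi|\le r$ there. For a close monotone map, $M$ has cost at most $2r$. We will show that on any interval of $T$, either a short list contains a close function, or $M$ splits into parts that can be treated separately.

\subsubsection{Two Ways to Find a Close Function}

\begin{lemma}
\label{lem:sort}
Suppose that $M$ maps $A^\circ\subseteq A$ bijectively onto $B^\circ\subseteq B$. From $A^\circ$ and $B^\circ$ alone, one can compute in polynomial time a close nondecreasing function on the coordinates of $A^\circ$.
\end{lemma}

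\begin{proof}
Sort the coordinates of $A^\circ$ and $B^\circ$, with multiplicity, as $t_1\le t_2\le\cdots$ and $z_1\le z_2\le\cdots$. The sequence $\psi(t_i)$ is sorted, and $M$ pairs it with a permutation of the $z_i$ within distance $r$. Sorting does not increase the maximum distance between two sequences, so $|\psi(t_i)-z_i|\le r$. Send $t$ to $z_i$ for the last $i$ with $t_i=t$.
\end{proof}

\begin{remark}
\label{rem:bijective}
Suppose that $|A|=|B|$ and that every point of $B$ has persistence greater than $\dW(A,B)$. Then an optimal witness is a bijection, and Lemma~\ref{lem:sort}, with the value at $0$ set to $0$, gives factor two in polynomial time. The instances of Section~\ref{sec:lower} have this property, since collapsing each block to its center costs at most $4$. On this class, two is therefore the best constant factor in polynomial time unless $\mathrm P=\mathrm{NP}$.
\end{remark}

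The next lemma is the halving argument of \citet{yannakakis}, adapted to tournaments.

\begin{lemma}
\label{lem:tournament}
Given a tournament on $\nu$ vertices, one can list in time $\nu^{O(\log\nu)}$ a family of vertex sets with the following property. Whenever $X$ and $Y$ are disjoint and all arcs between them go from $X$ to $Y$, some listed set contains $Y$ and avoids $X$.
\end{lemma}

\begin{proof}
List the set $S$ of vertices of out-degree less than $\nu/2$. For each $v\in S$, list the sets obtained recursively from the out-neighborhood of $v$. For each $v\notin S$, take the sets obtained recursively from its in-neighborhood, and list them after adding all vertices outside that neighborhood. There are $\nu$ recursive calls, each on fewer than $\nu/2$ vertices.

If $S$ fails for $(X,Y)$, then there is a vertex $v\in X\cap S$ or $v\in Y\setminus S$. In the first case, $Y$ lies in the out-neighborhood of $v$. In the second, $X$ lies in its in-neighborhood. By induction, the call at $v$ succeeds.
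\end{proof}

\subsubsection{Splitting the Matching}

\begin{definition}
Let $I$ be an interval of $T$. A {\em split} in $I$ consists of $s<t$ in $I$ and $x<y$ in $G+r$ such that
$$
\psi(s)+r\le x<y<\psi(t)-r
$$
and $M$ maps $A[s,t]$ bijectively onto $B[x,y)$.
\end{definition}

\begin{lemma}
\label{lem:dichotomy}
For each interval $I$ of $T$, one can compute in time $n^{O(\log n)}$, without knowing $\psi$ or $M$, a list of functions $I\to G+r$ such that either some listed function is close, or there is a split in $I$.
\end{lemma}

\begin{proof}
Within $I\times(G+r)$, consider the disjoint sets
$$
X:=\{(t,x):x<\psi(t)-r\},\qquad Y:=\{(t,x):x\ge\psi(t)+r\}.
$$
We define a tournament on $I\times(G+r)$ that does not depend on $\psi$. Any two distinct vertices can be named $u=(s,x)$ and $v=(t,y)$ so that one of the following cases applies.
\begin{enumerate}[(a)]
\item If $s\le t$ and $x\ge y$, take the arc $v\to u$.
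\item If $s<t$ and $x<y$, take $u\to v$ when $|A[s,t]|\ge|B[x,y)|$, and $v\to u$ otherwise.
\end{enumerate}

Assume there is no split in $I$. We check that all arcs between $X$ and $Y$ leave $X$. Suppose first that $u\in X$ and $v\in Y$. Then $x<\psi(s)-r\le\psi(t)+r\le y$, so we are in case (b). Lemma~\ref{lem:count}(ii) gives $|B[x,y)|\le|A[s,t]|$, and the arc is $u\to v$.

Suppose next that $v\in X$ and $u\in Y$. In case (a), the arc is $v\to u$. In case (b), we have $\psi(s)+r\le x<y<\psi(t)-r$, and Lemma~\ref{lem:count}(i) shows that $M$ maps all of $A[s,t]$ into $B[x,y)$. Equal cardinalities would give a split. Hence $|A[s,t]|<|B[x,y)|$, and the arc is again $v\to u$.

For each set $S$ from Lemma~\ref{lem:tournament}, list the function $c(t):=\min\{x:(t,x)\in S\}$ if it is defined on all of $I$. When $S$ contains $Y$, it contains $(t,\psi(t)+r)$, so $c(t)\le\psi(t)+r$. When $S$ also avoids $X$, we have $c(t)\ge\psi(t)-r$.
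\end{proof}

\subsubsection{The Search Method}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Greedily partition $T$ into $O(\sqrt n)$ intervals, each of which is a singleton or contains at most $\sqrt n$ coordinates of $A$ counted with multiplicity. A singleton contains no split. For each interval, guess either a function from its list in Lemma~\ref{lem:dichotomy}, or the four numbers of a split. Call the intervals of the second kind {\em split intervals}. We try all guesses, and analyze one in which every guessed function is close and every guessed split is valid.

Let $A^\circ$ and $B^\circ$ be the unions of the sets $A[s,t]$ and $B[x,y)$ over the guessed splits. Then $M$ maps $A^\circ$ bijectively onto $B^\circ$. Let $F\subseteq T$ consist of $0$, the coordinates of $A^\circ$, and the intervals that are not split intervals. Set $c_0(0):=0$. At every other element of $F$, take a value supplied by a guessed function or by Lemma~\ref{lem:sort}. Replace $c_0$ by its running maximum along $F$. Since $\psi$ is nondecreasing, $c_0$ remains close.

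There is a close monotone extension $c^*$ of $c_0$ with values in $G\cup c_0(F)$. To obtain $c^*(t)$ for $t\notin F$, clip $\psi(t)$ to the range between the values of $c_0$ at the neighbors of $t$ in $F$, with no upper bound if there is no right neighbor. It suffices to find {\em any} monotone extension $c$ of $c_0$ that has cost at most $2r$ on
$$
A':=A\setminus A^\circ,\qquad B':=B\setminus B^\circ,
$$
because $M$ already matches $c_0(A^\circ)$ to $B^\circ$ at cost at most $2r$.

Only values in split intervals remain to be chosen, and we find them recursively. If no split interval remains, test whether the current parts of $A'$ and $B'$ have a matching of cost at most $2r$. Otherwise, take the middle remaining split interval $I$, with split $(s,t,x,y)$, and proceed as follows.
\begin{enumerate}
\item Enumerate the values of $c$ on $I$ in $G\cup c_0(F)$, subject to monotonicity and the values already fixed.
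\item For each of the at most $\sqrt n$ current points of $A'$ with a coordinate in $I$, enumerate a distinct partner in the current part of $B'$, or leave the point unmatched. Require cost at most $2r$, and delete these points and their partners.
\item No point of $A'$ is born before $I$ and dies after $I$, since it would belong to $A[s,t]$. So each remaining point of $A'$ lies wholly to the left or wholly to the right of $I$. Send a remaining $b\in B'$ to the left if $b_y\le x$, and to the right otherwise. Recurse on both sides, and accept if both calls accept.
\end{enumerate}

\noindent{\bf Correctness:}
The two calls use disjoint points, and they choose values on opposite sides of $I$, where $c$ is fixed. Any acceptance therefore yields a monotone extension of cost at most $2r$. Now make the choices according to $c^*$ and $M$. The partner $b$ of a point to the left of $I$ satisfies $b_y\le\psi(s)+r\le x$. The partner of a point to the right satisfies $b_y\ge\psi(t)-r>x$. Thus step 3 never separates a pair of $M$, and these choices are accepted.

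\smallskip
\noindent{\bf Complexity:}
There are $n^{O(\sqrt n\log n)}$ initial guesses. Each recursive call makes $n^{O(\sqrt n)}$ further calls, and the depth is $O(\log n)$. The total time is $n^{O(\sqrt n\log n)}=2^{O(\sqrt n\log^2n)}$.
\end{proof}

\subsection{Factor Three in Polynomial Time}

\begin{theorem}
\label{thm:three}
For arbitrary diagrams $A$ and $B$, a monotone map of cost at most $3\,\dW(A,B)$ can be computed in polynomial time.
\end{theorem}

Let $\mathcal S$ be the set of $r$-solutions with values in $G$. The algorithm maintains a monotone map $\lambda:T\to G$ with
\begin{equation}
\label{eq:invariant}
\lambda\le\psi\quad\text{for every }\psi\in\mathcal S,
\end{equation}
starting from $\lambda=0$. In each round it either obtains a $3r$-solution from $\lambda$, or finds a coordinate at which \eqref{eq:invariant} is strict for every $\psi\in\mathcal S$.

\subsubsection{Choosing a Coordinate}

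\begin{definition}
A monotone map $\phi:T\to G$ is {\em admissible} if, for all $s<t$ in $T$,
\begin{align}
|A[s,t]|&\le|B[\phi(s)+r,\phi(t)-r]|\quad\text{whenever }\phi(t)-\phi(s)>2r,\label{eq:R1}\\
|A(s,t)|&\ge|B(\phi(s)-r,\phi(t)+r)|.\label{eq:R2}
\end{align}
A set $H\subseteq T$ is {\em linked} if $A[s,t]\ne A(s,t)$ for all $s<t$ in $H$.
\end{definition}

By Lemma~\ref{lem:count}, every member of $\mathcal S$ is admissible.

\begin{lemma}
\label{lem:greatest}
Given $v\in T$, one can compute in polynomial time the pointwise greatest admissible map $\phi_v$ with $\phi_v(v)\le\lambda(v)$, or find that no admissible map satisfies this bound.
\end{lemma}

\begin{proof}
Start with $\phi(0)=0$, $\phi(v)=\lambda(v)$, and $\phi=\max G$ elsewhere. Suppose that a pair $s<t$ violates \eqref{eq:R1}. The violation persists if $\phi(s)$ is lowered, so every admissible map below $\phi$ is strictly smaller at $t$. Likewise, a violation of \eqref{eq:R2} or of monotonicity persists if $\phi(t)$ is lowered, so every admissible map below $\phi$ is strictly smaller at $s$. Lower the indicated value by one step in $G$, or report nonexistence if it is already $0$. The process ends within $|T||G|$ steps.
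\end{proof}

\begin{lemma}
\label{lem:linked}
Let $H$ be linked. For admissible maps, write $\phi\succ\chi$ if $\phi-\chi>2r$ somewhere on $H$. Then $\phi\succ\chi$ and $\chi\succ\phi$ cannot both hold.
\end{lemma}

\begin{proof}
Otherwise, after possibly exchanging the maps, there are $s<t$ in $H$ with $\phi(s)+2r<\chi(s)$ and $\phi(t)>\chi(t)+2r$. Then $\phi(t)-\phi(s)>2r$, and
$$
|A[s,t]|\le|B[\phi(s)+r,\phi(t)-r]|\le|B(\chi(s)-r,\chi(t)+r)|\le|A(s,t)|.
$$
This contradicts $A(s,t)\subsetneq A[s,t]$.
\end{proof}

\begin{lemma}
\label{lem:pivot}
Let $H$ be linked and $p\in H$. One can find in polynomial time some $v\in H$ such that every $\psi\in\mathcal S$ with $\psi(v)=\lambda(v)$ satisfies
\begin{equation}
\label{eq:near}
\psi(p)\le\lambda(p)+2r\qquad\text{and}\qquad\psi\le\lambda+4r\ \text{ on }H.
\end{equation}
\end{lemma}

\begin{proof}
If $\phi_v$ does not exist for some $v\in H$, that $v$ works vacuously. Otherwise put $v_0:=p$ and abbreviate $\phi^i:=\phi_{v_i}$. As long as possible, choose $v_{i+1}\in H$ with $\phi^i(v_{i+1})>\lambda(v_{i+1})+4r$.

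Since $\phi^j-\phi^{j+1}>4r$ at $v_{j+1}$, we have $\phi^j\succ\phi^{j+1}$, and every admissible $\chi$ satisfies $\phi^j\succ\chi$ or $\chi\succ\phi^{j+1}$. If $\phi^i\succ\phi^j$, then Lemma~\ref{lem:linked} excludes the first alternative for $\chi=\phi^i$, so $\phi^i\succ\phi^{j+1}$. By induction, $\phi^i\succ\phi^j$ whenever $i<j$.

The $v_i$ are therefore distinct, and the sequence stops at some $v=v_j$. At that point $\phi_v\le\lambda+4r$ on $H$. Moreover $\phi^j\not\succ\phi^0$, so $\phi_v(p)\le\phi_p(p)+2r\le\lambda(p)+2r$. Every $\psi\in\mathcal S$ with $\psi(v)=\lambda(v)$ lies below $\phi_v$, and \eqref{eq:near} follows.
\end{proof}

\subsubsection{Joining Matchings}

Define the monotone map $\mu$ by $\mu(0):=0$ and $\mu(t):=\lambda(t)+2r$ for $t>0$. Let $\Gamma$ be the bipartite graph joining $a\in A$ to $b\in B$ when $\|\mu(a)-b\|_\infty\le3r$, and set
$$
A^+:=\{a\in A:\pers(\mu(a))>3r\},\qquad B^+:=\{b\in B:\pers(b)>3r\}.
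$$
For each $p\in T$, consider two conditions, both testable by bipartite matching.
\begin{itemize}
\item[$P(p)$:] The set $\{a\in A^+:a_x\le p\}$ can be matched in $\Gamma$ into $\{b\in B:b_x\le\lambda(p)+3r\}$.
\item[$Q(p)$:] The set $\{b\in B^+:b_y>\lambda(p)+3r\}$ can be matched in $\Gamma$ into $\{a\in A:a_y>p\}$.
\end{itemize}

\begin{lemma}
\label{lem:join}
If one of these conditions fails, one can find in polynomial time a linked set $H$ and $p\in H$ such that no $\psi\in\mathcal S$ satisfies \eqref{eq:near}.
\end{lemma}

\begin{proof}
Given $\psi\in\mathcal S$ with witness $M$, call $t\in T$ {\em high} if $\psi(t)>\lambda(t)+4r$. By \eqref{eq:invariant}, $|\psi(t)-\mu(t)|\le2r$ whenever $t$ is not high. If neither coordinate of $a$ is high, there are two consequences. Any pair of $M$ containing $a$ is an edge of $\Gamma$. Also, if $a\in A^+$, then $\pers(\psi(a))>r$, so $a$ is matched.

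Suppose first that $P$ fails somewhere. Take the least such $p$, and set
$$
H:=\{p\}\cup\{a_y:a\in A,\ a_x\le p<a_y\}.
$$
For $s<t$ in $H$, a point with $a_x\le p$ and $a_y=t$ lies in $A[s,t]\setminus A(s,t)$, so $H$ is linked. Assume that $\psi\in\mathcal S$ satisfies \eqref{eq:near}, and let $t$ be the last high coordinate before $p$. A point $a\in A^+$ with $t<a_x\le p$ has both coordinates in $(t,p]\cup H$, so neither is high. Its partner $b$ under $M$ is adjacent to it in $\Gamma$, and
$$
\lambda(t)+3r<\psi(t)-r\le b_x\le\psi(p)+r\le\lambda(p)+3r.
$$
These pairs are vertex-disjoint from a matching that establishes $P(t)$. Together they establish $P(p)$, a contradiction. If there is no high coordinate before $p$, the pairs of $M$ alone establish $P(p)$.

Suppose instead that $Q$ fails somewhere. Take the greatest such $p$, and set
$$
H:=\{p\}\cup\{a_x:a\in A,\ a_x\le p<a_y\}.
$$
For $s<t$ in $H$, a point with $a_x=s$ and $a_y>p$ shows that $H$ is linked. Assume that $\psi\in\mathcal S$ satisfies \eqref{eq:near}, and let $t$ be the first high coordinate after $p$. Each $b\in B^+$ with $\lambda(p)+3r<b_y\le\lambda(t)+3r$ has a partner $a$ under $M$, and
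$$
\psi(p)\le\lambda(p)+2r<\psi(a_y)\le\lambda(t)+4r<\psi(t).
$$
Hence $p<a_y<t$, and $a_x$ lies in $(p,t)\cup H$. Neither coordinate is high, so the pair is an edge of $\Gamma$. These pairs are vertex-disjoint from a matching that establishes $Q(t)$, and together they establish $Q(p)$. If there is no high coordinate after $p$, the pairs of $M$ alone establish $Q(p)$. In either case we have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
In each round, test all the conditions $P(p)$ and $Q(p)$, and return $\mu$ if they hold. Otherwise, take $(H,p)$ from Lemma~\ref{lem:join} and then $v$ from Lemma~\ref{lem:pivot}. Reject $r$ if $v=0$ or $\lambda(v)=\max G$. If not, raise $\lambda(v)$ by one step in $G$ and replace $\lambda$ by its running maximum.

\smallskip
\noindent{\bf Correctness:}
By the two lemmas and \eqref{eq:invariant}, every $\psi\in\mathcal S$ has $\psi(v)>\lambda(v)$. The update therefore preserves \eqref{eq:invariant}, and rejection implies $\mathcal S=\emptyset$. By Proposition~\ref{prop:grid}, the value $r=\dW(A,B)$ is not rejected.

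When $\mu$ is returned, $P(\max T)$ gives a matching of $\Gamma$ covering $A^+$, and $Q(0)$ gives one covering $B^+$. The theorem of \citet{md} states that if a set on each side of a bipartite graph can be covered by a matching, then one matching covers both sets. Such a matching has cost at most $3r$ for $\mu$.

\smallskip
\noindent{\bf Complexity:}
Each of the $O(n^3)$ values of $r$ requires at most $|T||G|=O(n^3)$ rounds, and each round takes polynomial time.
\end{proof}

\section{Discussion}
\label{sec:discussion}

A search over dilations can be made as accurate as desired by refining a grid. Theorems~\ref{thm:lower} and~\ref{thm:two} show that full invariance under increasing rescalings behaves differently. Under ETH, a constant approximation factor is attainable in time $2^{o(n)}$ exactly when it is at least two. By Theorem~\ref{thm:three}, polynomial time still suffices to retrieve from a database a diagram whose dissimilarity from the query is within a factor three of the least.

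We have not determined the best polynomial-time factor for general diagrams. Unless $\mathrm P=\mathrm{NP}$, it lies between two and three, and Remark~\ref{rem:bijective} shows that the remaining difficulty comes from points left unmatched. Our bounds concern the worst case, and we have not implemented the algorithms or optimized the degree of the polynomial in Theorem~\ref{thm:three}. Their behavior on diagrams of learned embeddings is a question for future work.

\end{document}
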